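\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{D-1}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{The Spectral Bias of Shallow Neural Networks Follows from a Change to Polar Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An overparameterized network can fit its training data in many ways, and gradient descent chooses one of them.
Sahs, Pyle, Anselmi and Patel describe this choice, for shallow networks in the kernel regime, as the minimizer of a Radon seminorm whose Fourier weight is set by the activation function.
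Their derivation is formal and rests on inverting the dual Radon transform.
We give a short, rigorous proof that uses no Radon inversion theorem.
First, we write the Fourier transform of a network in polar coordinates, which shows that the network retains the even part of its filtered coefficients.
Second, we deduce the variational principle from one inner product.
Finally, we show by examples that the original statement needs two qualifications, concerning polynomials and the orientation of hyperplanes.
Our theorem covers every case in which the original inversion step is valid, and also ReLU, SoftPlus and logistic networks, for which that step fails.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} a neural network has more parameters than there are training points, its predictions depend on which interpolant the optimizer finds.
This preference is called \emph{implicit bias}, and a basic goal is to express it as a penalty on the learned function.

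For shallow ReLU networks with weight decay, the penalty was found in one dimension in~\cite{Savarese} and, through the Radon transform, in any dimension in~\cite{Ongie}.
Representer theorems and a theory of the associated Banach spaces followed~\cite{Parhi,UnserRidges}, as did extensions to other activations with a parity symmetry~\cite{UnserKernel,Dus}.
In the \emph{kernel regime}, where only the output weights move, the penalty is quadratic.
Its connection with splines is developed in~\cite{Williams,Heiss,BachSplines}, and Jin and Mont\'ufar~\cite{Jin} proved that for ReLU it is a weighted $L^2$ seminorm in Radon space.

The main result of Sahs \emph{et al.}~\cite[Sec.~III]{Sahs} extends this to a general activation $\phi$.
It asserts that, if the neurons' hyperplanes have density $\eta$, training returns
\begin{equation}\label{eq:claim}
  f^\star=\argmin_{f:\ f(x_n)=y_n\ \forall n}\
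  \int_{\Sph\times\RR}
  \frac{\bigl((\R^*)^{-1}\{\cL_{\phi,\xi}^{-1}f\}(\xi,\gamma)\bigr)^2}{\eta(\xi,\gamma)}\dd\xi\dd\gamma .
\end{equation}
Here $\R^*$ is the dual Radon transform and $\cL_{\phi,\xi}$ is convolution with $\phi$ along $\xi$.
For constant $\eta$, the objective charges each frequency $k$ in proportion to $|k|^{D-1}/|\hat\phi(|k|)|^2$.

Both~\cite{Jin} and~\cite{Sahs} recover the coefficients of the network by quoting an inversion formula for $\R^*$.
This step is delicate, since $f^\star$ need not decay, $1/\hat\phi$ may have poles or grow exponentially, and $\R^*$ is not injective.
Indeed, \eqref{eq:claim} is false if read without qualification.
When does it hold?
And how much Radon theory does it need?

Our answer uses several existing ideas.
Computing with a network in Fourier space, and describing its redundant coefficients by a projection, is the approach of Sonoda, Ishikawa and Ikeda~\cite{Ghosts,Slice}.
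Test functions that ignore zero frequency are used for unbounded activations in~\cite{SonodaMurata}.
The Fourier transform of a single neuron appears in the appendix of~\cite{Sahs}, where it serves a different purpose; we rederive it.
For ReLU, the even--odd splitting and the affine correction are in~\cite{Ongie,Jin}.
Our last step is the first integral relation of spline theory~\cite{ANW}.

\paragraph*{Main Contributions}
\begin{itemize}
\item We prove the corrected form of~\eqref{eq:claim}, together with its Fourier interpretation, from one lemma and one inner product (Sections~\ref{sec:kernel} and~\ref{sec:fourier}).
The argument is the same in every dimension and at finite or infinite width.
It assumes no decay of $f^\star$ and no growth bound on $1/\hat\phi$.
\item For the usual activations we treat arbitrary initializations and account for the polynomial null space (Section~\ref{sec:activation}).
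\item We show that neither qualification can be dropped, and that for an integrable density the inversion step of~\cite{Sahs} forces our symmetry hypothesis (Section~\ref{sec:limits}).
The main proof does not depend on these last two sections.
\end{itemize}

\section{Parameterization}\label{sec:param}

As in~\cite{Sahs}, a neuron is indexed by a direction $\xi\in\Sph$ and an offset $\gamma\in\RR$.
Its response to $x\in\RR^D$ is $\phi_x(\xi,\gamma)\triangleq\phi(\xi\cdot x-\gamma)$.
The neurons are distributed according to $\eta$, which is either a finite measure on $\Sph\times\RR$ or the improper density $\eta\equiv1$.
A network of finite width corresponds to a sum of point masses.
We write measures as if they were densities.

Given output weights $c\in L^2(\eta)$, put $h=c\eta$.
These $h$ form a real Hilbert space $\cH$ with
\[
  \|h\|^2=\int\frac{h^2}{\eta}\triangleq\int c^2\dd\eta .
\]
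In particular, $h$ must vanish where $\eta$ does.
With $e_x\triangleq\phi_x\eta$, the network function is
\begin{equation}\label{eq:net}
  Sh(x)\triangleq\langle h,e_x\rangle
  =\int\phi(\xi\cdot x-\gamma)\,h(\xi,\gamma)\dd\xi\dd\gamma
  =\R^*\{\phi*_\gamma h\}(x),
\end{equation}
where $\R^*\{g\}(x)=\int g(\xi,\xi\cdot x)\dd\xi$.

We use $\hat f(k)=\int f(x)e^{-ik\cdot x}\dd x$, extended to tempered distributions.
On $\Sph\times\RR$ the transform acts on $\gamma$ alone, with frequency $\vartheta$.
Our standing assumptions are the following.
\begin{itemize}
\item[(A1)] \emph{Convolution with $\phi$ can be undone.}
The function $\phi$ is real and Borel, and $(1+|z|)^{-M}\phi(z)$ is integrable for some $M$.
On $\RR\setminus\{0\}$, $\hat\phi$ is a locally integrable function that is nonzero almost everywhere.
\item[(A2)] \emph{The network is well defined.}
The map $x\mapsto\phi_x$ is continuous into $L^2(\eta)$, with norm $O(1+|x|^m)$ for some integer $m\ge0$.
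\item[(A3)] \emph{The data $(x_n,y_n)_{n=1}^N$ can be fitted} by some $Sh$.
\end{itemize}
For $\eta\equiv1$, (A2) says that $\phi\in L^2$.
For finite $\eta$, it follows from dominated convergence if $\phi$ is continuous, $\phi(z)=O(1+|z|^m)$ and $\int\gamma^{2m}\dd\eta<\infty$.
If $\eta$ is a density, continuity almost everywhere suffices.
If that density is bounded, one may also add any $L^2$ function to $\phi$, which admits $\log|z|$.

\subsection{Training}

Gradient descent on the squared error, started at $c=0$, stays in the span of the $\phi_{x_n}$.
On this span the loss is a strictly convex quadratic.
Its minimum is zero, since projecting an interpolating $c$ onto the span does not change the fitted values.
For a small enough step size, training therefore converges to the unique interpolating element of the span:
\begin{equation}\label{eq:trained}
  h^\star=c^\star\eta=\sum_n a_ne_{x_n},\qquad f^\star\triangleq Sh^\star,\qquad f^\star(x_n)=y_n .
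\end{equation}
For a nonzero start, subtract the initial network from the labels and from $f^\star$.

\subsection{The Radon Seminorm}

The appendix of~\cite{Sahs} defines the expression $(\R^*)^{-1}\{\cL_{\phi,\xi}^{-1}f\}$ by a Fourier multiplier.
We call this expression $Tf$ and, up to an immaterial sign, adopt the same definition with the denominator cleared:\footnote{%
Equation~\eqref{eq:T} is an identity of distributions on $\Sph\times(\RR\setminus\{0\})$.
There $(\xi,\vartheta)\mapsto\vartheta\xi$ is a local diffeomorphism, so $\hat f(\vartheta\xi)$ is defined for any distribution $\hat f$.
For a finite measure $h$, $\hat h$ is the measure $G\mapsto\iint G(\xi,\vartheta)e^{-i\vartheta\gamma}\dd\vartheta\dd h$, which gives no mass to null sets of frequencies.
When $\eta$ is a density, both sides of~\eqref{eq:T} are ordinary functions.}
\begin{equation}\label{eq:T}
  \hat\phi(\vartheta)\,\widehat{Tf}(\xi,\vartheta)=\kappa_D|\vartheta|^{D-1}\hat f(\vartheta\xi)
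  \quad(\vartheta\neq0),\qquad \kappa_D\triangleq\frac{1}{2(2\pi)^{D-1}} .
\end{equation}
Let $\sF$ be the space of continuous $f=O(1+|x|^m)$ for which~\eqref{eq:T} has a solution $Tf\in\cH$.
The solution is unique by (A1), and the objective in~\eqref{eq:claim} is the square of the \emph{Radon seminorm}
\[
  \|f\|_{\R}\triangleq\|Tf\| .
\]
To see the Radon transform in~\eqref{eq:T}, suppose that $g=(-\nabla^2)^{(D-1)/2}f$ is integrable.
By Fubini's theorem, its hyperplane integrals $\R\{g\}(\xi,\gamma)$ have transform $\hat g(\vartheta\xi)=|\vartheta|^{D-1}\hat f(\vartheta\xi)$.
Thus $Tf$ is $\kappa_D\R\{g\}$ deconvolved by $\phi$.
We will not need this integrability.

\section{Kernel Regime}\label{sec:kernel}

Polar coordinates give each frequency two names, $(\xi,\vartheta)$ and $(-\xi,-\vartheta)$.
Call a function or distribution \emph{even} if exchanging them leaves it unchanged.

\begin{lemma}\label{lem:polar}
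If $h\in\cH$ and $f=Sh$, then $\kappa_D|\vartheta|^{D-1}\hat f(\vartheta\xi)$ is the even part of $\hat\phi(\vartheta)\hat h(\xi,\vartheta)$ on $\vartheta\ne0$.
\end{lemma}

\begin{proof}
Let $\psi\in C_c^\infty(\RR^D\setminus\{0\})$.
By Fourier inversion in $\xi^\perp$, the integral of $\hat\psi$ over the hyperplane $\xi\cdot x=t$ is $(2\pi)^{D-1}\int\psi(\vartheta\xi)e^{-i\vartheta t}\dd\vartheta$.
Integrating this against $\phi(t-\gamma)\dd t$ gives, by the definition of $\hat\phi$,
\begin{equation}\label{eq:neuron}
  \int\phi(\xi\cdot x-\gamma)\,\hat\psi(x)\dd x
  =(2\pi)^{D-1}\int\hat\phi(\vartheta)\,e^{-i\vartheta\gamma}\,\psi(\vartheta\xi)\dd\vartheta .
\end{equation}
Now integrate against $h$.
On the left, Fubini's theorem applies by (A2) and Cauchy--Schwarz.
On the right it applies if $\eta$ is finite; if $\eta\equiv1$, then $h$ and $\hat\phi$ are in $L^2$ and we use Parseval's identity.
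We obtain
\[
  2\kappa_D\int\hat f(k)\,\psi(k)\dd k=\iint\hat\phi(\vartheta)\,\hat h(\xi,\vartheta)\,\psi(\vartheta\xi)\dd\xi\dd\vartheta .
\]
The map $k=\vartheta\xi$ is two-to-one with Jacobian $|\vartheta|^{D-1}$, so the left side is the pairing of the even distribution $\kappa_D|\vartheta|^{D-1}\hat f(\vartheta\xi)$ with $\psi(\vartheta\xi)$.
Every even test function has the form $\psi(\vartheta\xi)$, and the claim follows.
\end{proof}

Call $h$ \emph{balanced} if $\hat\phi\hat h$ is even.
Informally, $\phi*_\gamma h$ then gives the same value to both orientations of a hyperplane.
Comparing the lemma with~\eqref{eq:T}, we find
\begin{equation}\label{eq:inverse}
  TSh=h\quad\Longleftrightarrow\quad h\text{ is balanced}.
\end{equation}
The derivation in~\cite{Sahs} substitutes $h^\star=Tf^\star$, so it tacitly assumes exactly that $h^\star$ is balanced.

The right side of~\eqref{eq:T} is even, so $Tf$ is always balanced.
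By~\eqref{eq:inverse}, the difference
\[
  p_f\triangleq f-STf
\]
has $Tp_f=0$.
Its Fourier transform is thus supported at the origin, and so is a finite combination of derivatives of $\delta$~\cite[Thm.~2.3.4]{Hormander}.
Hence $p_f$ is a polynomial, of degree at most $m$.
We call it the \emph{polynomial part} of $f$.
The seminorm does not see it, and $p_f=0$ says that $f$ is the network with coefficients $Tf$.

Finally, call $(\phi,\eta)$ \emph{mirror-symmetric} if
\begin{equation}\label{eq:mirror}
  \phi(\tau-z)=\epsilon\,\phi(z)+q(z)
\end{equation}
for some $\tau\in\RR$, sign $\epsilon$ and polynomial $q$, and $\eta$ is invariant under $J(\xi,\gamma)\triangleq(-\xi,-\gamma-\tau)$.
Usually $\tau=0$, and then $J$ negates a neuron's input weights and bias.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] For every $\phi$ and $\eta$, $h^\star$ is the unique minimizer of $\int h^2/\eta$ among those $h$ for which $\R^*\{\phi*_\gamma h\}$ interpolates the data.
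That is, \eqref{eq:claim} holds if its inverse is read as the preimage of least cost.
\item[(b)] Suppose that $h^\star$ is balanced or that $(\phi,\eta)$ is mirror-symmetric.
Then~\eqref{eq:claim} holds with the explicit inverse $T$: the function $f^\star$ lies in $\sF$ and is the unique minimizer of $\|f\|_{\R}$ among interpolants $f\in\sF$ with the same polynomial part.
If $h^\star$ is balanced, then $h^\star=Tf^\star$ and that polynomial part is zero.
\item[(c)] If $\eta\equiv1$, or if $(\phi,\eta)$ is mirror-symmetric with $q=0$, then $h^\star$ is balanced for all data.
\end{itemize}
\end{theorem}

\begin{proof}
(a) This is the standard least-norm argument (see, e.g.,~\cite{BachConvex}).
If $Sh$ interpolates, then $h-h^\star$ is orthogonal to each $e_{x_n}$, and hence to $h^\star$.

(b) In the mirror-symmetric case, $Uh\triangleq\epsilon\,h\circ J$ is an isometric involution of $\cH$.
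For $\vartheta\neq0$, \eqref{eq:mirror} gives $\hat\phi(-\vartheta)=\epsilon e^{i\tau\vartheta}\hat\phi(\vartheta)$, so
$\hat\phi(\vartheta)\widehat{Uh}(\xi,\vartheta)=\hat\phi(-\vartheta)\hat h(-\xi,-\vartheta)$.
Lemma~\ref{lem:polar} then says that $TS=\frac12(I+U)$.
This is an orthogonal projection, whose range consists of the balanced elements by~\eqref{eq:inverse}.
In the other case, \eqref{eq:inverse} gives $Tf^\star=h^\star$, and so $p_{f^\star}=0$.

Either way, $f^\star\in\sF$ and $h^\star-Tf^\star$ is orthogonal to all balanced elements.
For every $v\in\sF$, \eqref{eq:trained} and~\eqref{eq:net} therefore give
\begin{equation}\label{eq:key}
  \langle Tf^\star,Tv\rangle=\langle h^\star,Tv\rangle=\sum_n a_n\,STv(x_n)=\sum_n a_n\,(v-p_v)(x_n).
\end{equation}
If $f$ is a competitor and $v=f-f^\star$, then $v(x_n)=0$ and $p_v=0$.
Thus~\eqref{eq:key} vanishes, and
\[
  \|f\|_{\R}^2=\|f^\star\|_{\R}^2+\|v\|_{\R}^2 .
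\]
The last term is zero only if $v=STv=0$.

(c) It suffices that each $e_x$ be balanced.
If $\eta\equiv1$, then $\hat\phi\,\widehat{e_x}=|\hat\phi(\vartheta)|^2e^{-i\vartheta\xi\cdot x}$, which is even.
If $q=0$, then $\phi_x\circ J=\epsilon\phi_x$, so $Ue_x=e_x$.
\end{proof}

\subsection{Fourier Interpretation}\label{sec:fourier}

For a density $\eta$, the weighted Fourier form of the objective in~\cite[Sec.~III-A]{Sahs} is~\eqref{eq:T} solved for $Tf$:
\[
  \|f\|_{\R}^2=\int_{\Sph\times\RR}\frac{\kappa_D^2}{\eta(\xi,\gamma)}
  \left(\mathcal F_\gamma^{-1}\left[\frac{|\vartheta|^{D-1}}{\hat\phi(\vartheta)}\hat f(\vartheta\xi)\right](\gamma)\right)^{2}\dd\xi\dd\gamma .
\]
For $\eta\equiv1$, apply Plancherel's theorem in $\gamma$ and substitute $k=\vartheta\xi$.
Since $|\hat\phi|$ is even, we get
\begin{equation}\label{eq:spectral}
  \|f\|_{\R}^2
  =\frac{\kappa_D^2}{2\pi}\iint\frac{|\vartheta|^{2D-2}}{|\hat\phi(\vartheta)|^2}\,|\hat f(\vartheta\xi)|^2\dd\xi\dd\vartheta
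  =\frac{\kappa_D^2}{\pi}\int_{\RR^D\setminus\{0\}}\frac{|k|^{D-1}}{|\hat\phi(|k|)|^2}\,|\hat f(k)|^2\dd k .
\end{equation}
This is the spectral penalty of~\cite{Sahs}.
The factor $|k|^{D-1}$, attributed there to the architecture, comes from the Jacobian of polar coordinates.

By Theorem~\ref{thm:main}, training minimizes~\eqref{eq:spectral} for square-integrable activations with no symmetry assumption.
The identity~\eqref{eq:spectral} itself uses only~\eqref{eq:T}.
It therefore also holds for activations such as ReLU or the Dirac mass, whose features have infinite norm when $\eta\equiv1$.

When $\eta\equiv1$ we may even let $\hat\phi$ vanish on a set of positive measure, as it does for Sinc.
Replace $\cH$ by the closed subspace on which $\hat h$ vanishes wherever $\hat\phi$ does.
This subspace contains every $e_x$, and~\eqref{eq:T} has at most one solution in it, so the proof is unchanged.
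The missing frequencies receive infinite penalty.

\subsection{The Choice of Activation and Initialization}\label{sec:activation}

Table~\ref{tab:act} lists some common activations.
Every even or odd function satisfies~\eqref{eq:mirror} with $q=0$, and~\eqref{eq:mirror} passes to antiderivatives with $\epsilon$ reversed.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{r|l|l|l}
Name & $\phi(z)$ & $\hat\phi(\vartheta)$, $\vartheta\ne0$ & $(\epsilon,\tau,q)$\\\hline
Step & $\frac12(1+\operatorname{sgn}z)$ & $1/(i\vartheta)$ & $(-1,0,1)$\\
Power ReLU, $r=1,2,\dots$ & $z_+^r$ & $r!/(i\vartheta)^{r+1}$ & $((-1)^{r+1},0,(-z)^r)$\\
Logistic & $1/(1+e^{-z})$ & $\pi/(i\sinh\pi\vartheta)$ & $(-1,0,1)$\\
SoftPlus & $\ln(1+e^z)$ & $-\pi/(\vartheta\sinh\pi\vartheta)$ & $(1,0,-z)$\\
SatReLU & $z_+-(z-\Delta)_+$ & $(e^{-i\Delta\vartheta}-1)/\vartheta^2$ & $(-1,\Delta,\Delta)$\\
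Gaussian & $e^{-z^2}$ & $\sqrt{\pi}\,e^{-\vartheta^2/4}$ & $(1,0,0)$\\
Arctangent & $\arctan z$ & $\pi e^{-|\vartheta|}/(i\vartheta)$ & $(-1,0,0)$\\
Half-Exponential & $e^{-z}\mathbf 1_{z>0}$ & $1/(1+i\vartheta)$ & none
\end{tabular}
\caption{Activations, their transforms, and their symmetries~\eqref{eq:mirror}.}
\label{tab:act}
\end{table}

For an activation satisfying~\eqref{eq:mirror}, the initialization need not be symmetric, provided the weight counts both orientations of each neuron.
One can also leave the polynomial part free by adjusting the labels.

\begin{corollary}\label{cor:any}
Let $\phi$ satisfy~\eqref{eq:mirror}, and suppose that $\bar\eta\triangleq\frac12(\eta+\eta\circ J)$ satisfies (A2) with $m\ge\deg q$.
Train with $\eta$, but form $\sF$ and $\|\cdot\|_{\R}$ with $\bar\eta$.
\begin{itemize}
\item[(a)] If $q=0$, then $f^\star$ is the unique minimizer of $\|f\|_{\R}$ among interpolants with $p_f=0$.
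\item[(b)] For any $q$, there is a polynomial $g$ of degree at most $m$ such that $g$ plus the network trained on the labels $y_n-g(x_n)$ minimizes $\|f\|_{\R}$ among all interpolants in $\sF$.
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:cor}.
For ReLU we take $m=1$, and~\eqref{eq:T} becomes $Tf=-\kappa_D\R\{(-\nabla^2)^{(D+1)/2}f\}$.
Part~(b) then gives the variational principle of~\cite[Thm.~6]{Jin}, including its affine adjustment of the data.

\subsection{Why the Qualifications Are Needed}\label{sec:limits}

Each of the following examples satisfies (A1)--(A3) and has the single datapoint $x_1=0$, $y_1=1$.
Thus $h^\star=a\,\phi(-\gamma)\eta$ with $a>0$.
In each case Lemma~\ref{lem:polar} determines the only possible value of $Tf^\star$.
\begin{enumerate}
\item \emph{The polynomial part.}
Take ReLU and $\eta=e^{-\gamma^2}$.
Then $Tf^\star=\frac a2|\gamma|\eta\neq0$, while the constant $1$ interpolates with seminorm zero.

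\item \emph{An asymmetric density.}
Take $D=1$, $\phi(z)=e^{-z^2}$, $\eta(1,\gamma)=e^{-\gamma^2}$ and $\eta(-1,\gamma)=e^{-\gamma^4}$.
Then
\[
  Tf^\star(-1,\gamma)=\tfrac12\bigl[h^\star(-1,\gamma)+h^\star(1,-\gamma)\bigr]\ge\tfrac a2e^{-2\gamma^2},
\]
so $\int(Tf^\star)^2/\eta=\infty$.

\item \emph{An asymmetric activation.}
Take the Half-Exponential and $\eta=e^{-\gamma^2}$, so that $h^\star$ depends only on $\gamma$ and is supported in $\gamma\le0$.
Since $\hat\phi(-\vartheta)/\hat\phi(\vartheta)=2\hat\phi(-\vartheta)-1$, we have
\[
  Tf^\star(\gamma)=\tfrac12\bigl[h^\star(\gamma)-h^\star(-\gamma)\bigr]+(\phi*h^\star)(-\gamma).
\]
For $\gamma<0$ this is at least $e^{\gamma}\int e^th^\star(t)\dd t$, and again $\int(Tf^\star)^2/\eta=\infty$.
\end{enumerate}
In the last two examples, the trained network does not even have a finite objective in~\eqref{eq:claim}.
The next result, proved in Appendix~\ref{app:converse}, shows that the inversion step always fails for some data when symmetry is absent.

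\begin{proposition}\label{prop:converse}
Let $\eta$ be a nonzero integrable density, and assume (A1) and (A2).
If $h^\star=Tf^\star$ for every one-point dataset satisfying (A3), then $(\phi,\eta)$ is mirror-symmetric, with~\eqref{eq:mirror} holding almost everywhere.
\end{proposition}

\section{Discussion}

The arguments of~\cite{Jin,Sahs} start from the learned function and invert a transform to reach its coefficients, so they need an inversion theorem that applies to that function.
Our argument starts from the coefficients.
The only function it integrates over hyperplanes is a Schwartz function, and it multiplies by $\hat\phi$ instead of dividing.
As a result, Lemma~\ref{lem:polar} and equation~\eqref{eq:key} suffice, with no Radon inversion theorem and no mapping properties of fractional Laplacians or deconvolution operators.
The lemma also identifies what inversion loses, namely the odd part of $\hat\phi\hat h$ and a polynomial.

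We have not addressed the adaptive regime, or the rates of convergence in the width proved in~\cite{Jin}.
For an activation without symmetry and a nonconstant density, Theorem~\ref{thm:main}(a) still gives the exact bias, but the closed formula can fail.
Finding a useful replacement in that case is a natural next problem.

\appendices

\section{Arbitrary Initializations}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
By~\eqref{eq:mirror},
\begin{equation}\label{eq:flip}
  \phi_x\circ J=\epsilon\,\phi_x+q(\xi\cdot x-\gamma).
\end{equation}

(a) By~\eqref{eq:trained}, both (A3) and $f^\star$ depend on $\eta$ only through the kernel $\int\phi_x\phi_{x'}\dd\eta$.
If $q=0$, \eqref{eq:flip} shows that $\eta$ and $\bar\eta$ have the same kernel.
Apply Theorem~\ref{thm:main} to $\bar\eta$.

(b) Let $\cP$ be the polynomials of degree at most $m$, and let $V$ be the space of $b\in\RR^N$ with $\sum_nb_np(x_n)=0$ for all $p\in\cP$.
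Write $c_b=\sum_nb_n\phi_{x_n}$.
Choose $b\in V$ so that $c_b$ is the projection of $c^\star$ onto $\{c_{b'}:b'\in V\}$ in $L^2(\eta)$.
The residuals
\[
  y_n-S(c_b\eta)(x_n)=\int(c^\star-c_b)\,\phi_{x_n}\dd\eta
\]
form a vector orthogonal to $V$, so they equal $g(x_n)$ for some $g\in\cP$.
As $c_b$ lies in the span of the $\phi_{x_n}$, it is the result of training on the labels $y_n-g(x_n)$.
Put $F=g+S(c_b\eta)$, which interpolates the original data.

Since $b\in V$, \eqref{eq:flip} gives $c_b\circ J=\epsilon c_b$.
Hence $c_b\bar\eta$ is balanced, and changing variables by $J$ gives
\[
  S(c_b\bar\eta)(x)-S(c_b\eta)(x)=\frac\epsilon2\int q(\xi\cdot x-\gamma)\,c_b\dd\eta ,
\]
which belongs to $\cP$.
Thus $TF=c_b\bar\eta$.
As in~\eqref{eq:key}, $\langle TF,Tv\rangle=\sum_nb_n(v-p_v)(x_n)$, and this is zero for every $v\in\sF$ that vanishes on the data.
Therefore $\|f\|_{\R}^2=\|F\|_{\R}^2+\|f-F\|_{\R}^2$ for every interpolant $f\in\sF$.
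\end{proof}

\section{Necessity of Mirror Symmetry}\label{app:converse}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
By~\eqref{eq:inverse}, $\hat\phi\,\widehat{e_x}$ is even for every $x$.
Integrate it against $\hat\psi(x)\dd x$, which (A2) permits, and apply~\eqref{eq:neuron}.
We find that
\[
  \int\hat\phi(\vartheta)\,\hat\phi(s)\,\hat\eta(\xi,\vartheta+s)\,\psi(s\xi)\dd s
\]
is even in $(\xi,\vartheta)$.
Let $\psi$ run over a countable dense set of test functions.
It follows that $\hat\phi(\vartheta)\hat\phi(s)\hat\eta(\xi,\vartheta+s)$ is unchanged, almost everywhere, when $(\xi,\vartheta,s)$ is negated.
Set $u(\vartheta)=\hat\phi(-\vartheta)/\hat\phi(\vartheta)$, so that $|u|=1$ and $u(\vartheta)u(-\vartheta)=1$.
Substituting $s=-\sigma$ and $\vartheta=\sigma+t$ gives
\begin{equation}\label{eq:functional}
  u(\sigma)\,\hat\eta(\xi,t)=u(\sigma+t)\,\hat\eta(-\xi,-t)\qquad\text{for almost every }(\xi,\sigma,t).
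\end{equation}

The function $w(t)=\int\hat\eta(\xi,t)\dd\xi$ is continuous, and $w(0)>0$.
Integrating~\eqref{eq:functional} over $\xi$ thus gives $u(\cdot+t)=\chi(t)u$ for almost every small $t$, where $\chi(t)=w(t)/w(-t)$ is continuous and has modulus one.
Translation is continuous in $L^1_{\mathrm{loc}}$, so this holds for every small $t$.
Hence $\chi(t+t')=\chi(t)\chi(t')$ near zero, and $\chi(t)=e^{i\tau t}$ there for some real $\tau$.

The function $u(\sigma)e^{-i\tau\sigma}$ is then invariant under all small translations, so it equals a constant $\epsilon$ almost everywhere.
From $u(\sigma)u(-\sigma)=1$ we get $\epsilon=\pm1$.
Consequently the Fourier transform of $\phi(\tau-z)-\epsilon\phi(z)$ is supported at the origin, which is~\eqref{eq:mirror}.
Finally, \eqref{eq:functional} becomes $\hat\eta(\xi,t)=e^{i\tau t}\hat\eta(-\xi,-t)$, which says that $\eta=\eta\circ J$.
\end{proof}

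\end{document}
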